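\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage[ruled]{algorithm}
\usepackage[round]{natbib}

\newcommand{\IE}{\mathbb{E}}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{crl}{Corollary}

\title{MCTS Without Windows:\\
A Precision Threshold for Worst-Case Pruning in Uniform Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
UCT and many other schemes for Monte Carlo tree search (MCTS) are
\emph{local}: below the root, a node chooses its move from the
rollouts that have passed through it, and is never told what value it
has to beat. Alpha-beta search passes this value down the tree. We
determine when the difference affects the exponent of worst-case
search in complete $b$-ary game trees of depth $d$, for fixed $b$. Let
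$\lambda<b$ be the Saks--Wigderson branching factor. We give a local
scheme that attains simple regret $\varepsilon$ with
$\lambda^{d+o(d)}$ rollouts whenever $\log(1/\varepsilon)=o(d)$, with
exact or noisy leaves. For $\varepsilon\le1/6$, no scheme has a
smaller exponent.

Conversely, we prove that every local scheme needs
$\Omega(\lambda^d\min\{1/\varepsilon,2^d\}^{c})$ rollouts, for a small
constant $c=c(b)>0$. This holds for any rule at the root, even if the
nodes know their positions and share random bits. With exact leaves,
unrestricted search needs only $O(\lambda^d\log^2(1/\varepsilon))$
rollouts. Thus, with exact leaves, local schemes attain branching
factor $\lambda$ if and only if $\log(1/\varepsilon)=o(d)$, and at
$\log(1/\varepsilon)=\Theta(d)$ all of them are exponentially slower
than search with windows.
\end{abstract}

\section{Introduction}

The usual way to design an MCTS algorithm is to choose a sampling rule
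for one node, and to run a copy of it at every node. UCT
\citep{Kocsis} uses a rule for cumulative regret. The SR+CR scheme of
\citet{Tolpin} replaces it at the root by a rule for simple regret,
and \citet{Kaufmann} use confidence intervals backed up from the
leaves. In all these schemes information travels only upwards. A
parent decides how many rollouts a child receives, but has no say in
how the child spends them.

Tolpin and Shimony left the choice of a rule for non-root nodes open.
They argued from metareasoning that the best rule cannot treat a
subtree in the same way regardless of its role in the decision at the
root. Classical search points the same way, since the deep cutoffs of
alpha-beta rely on a window of values handed down from above. The
question is therefore about the whole design: can \emph{any} local
rule prune as well as search with windows?

We answer this question for the exponent of worst-case search in
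uniform trees of fixed degree. The answer depends on the number of
bits of precision, $k\approx\log_2(1/\varepsilon)$. Unrestricted
search with exact leaves costs $\lambda^d$, up to a factor polynomial
in $k$; for binary trees $\lambda=1.686\ldots$. Up to constant
factors, the best local scheme costs between
\[
\lambda^d\,2^{\Omega(\min\{k,d\})}
\qquad\text{and}\qquad
\lambda^d\,(2+d/k)^{O(k)} .
\]
The upper bound extends to noisy leaves with a further factor $O(d)$.
So for a fixed or polynomially small simple regret, one rule used at
every node attains the optimal exponent. When the payoffs have
$\Theta(d)$ bits and an optimal move is required, no local rule does.
The separation is proved for exact leaves only, and its constant is
very small.

We start with definitions and earlier results. We then introduce a
scheme in which each node computes its value one binary digit at a
time, and bound its simple regret. The lower bound, which is the main
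result, comes next. We close with the questions that remain open.

\section{Background and Related Work}

Fix $b\ge2$. The game tree is complete, has degree $b$ and depth $d$,
and its levels alternate between MAX and MIN, with MAX at the root.
Leaves have height $0$ and are labeled by the same alternation. An
\emph{instance} gives each leaf a reward distribution on $[0,1]$,
whose mean is the \emph{payoff} of the leaf. The instance is
\emph{exact} if each reward equals the payoff, as with a deterministic
evaluation function. General instances are called \emph{noisy}. We
write $V(v)$ for the minimax value of node $v$.

\subsection{Simple regret and local schemes}

A \emph{rollout} follows a path from the root to a leaf and receives
an independent reward from that leaf. A \emph{scheme} performs
rollouts adaptively, using a random seed, and then selects a child
$\hat v$ of the root.

\begin{dfn}
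The \textbf{simple regret} of a scheme on an instance is
$\IE[V(\mathrm{root})-V(\hat v)]$.
\end{dfn}

The \emph{record} of a node lists the earlier rollouts through it,
giving for each the path below the node and the reward.

\begin{dfn}
A scheme is \textbf{local} if the child chosen at each non-root node
is a function of the seed and the record of that node. More generally,
a scheme is \textbf{$B$-local} if each non-root node receives a
$B$-bit message from its parent with its first rollout, and its
choices and outgoing messages are functions of the seed, this message
and its record.
\end{dfn}

These functions may differ from node to node, may depend on $d$,
$\varepsilon$ and the budget, and need not be efficiently computable.
The root is unrestricted. UCT is local, as are SR+CR and VOI+UCT
\citep{Tolpin}. So are the algorithms of \citet{Kaufmann} when each
confidence interval depends on the samples of its own leaf only.

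The guarantees of \citet{Teraoka} and \citet{Kaufmann} are sums over
all leaves, and are of order at least $b^d/\varepsilon^2$ in the worst
case. \citet{Li} study the selection of an $\varepsilon$-good move
with a fixed budget. \citet{Nameki} give an asymptotically optimal
algorithm for comparing the root value with a threshold that is known
in advance. The difficulty studied here is that the nodes do not know
the threshold.

\subsection{Pruning}

Let $\lambda$ be the positive root of
\begin{equation}
\lambda^2=b+\frac{b-1}{2}\,\lambda ,
\label{eqn:lambda}
\end{equation}
so that $b/2<\lambda<b$. To test whether $V(\mathrm{root})\ge t$, one
can search depth-first, taking children in random order and leaving a
node as soon as the answer there is known. \citet{Saks} showed that
this test reads $O(\lambda^d)$ leaves in expectation on every exact
instance, and that every test that makes no errors needs
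$\Omega(\lambda^d)$. \citet{Santha} extended the lower bound to
bounded error.

Bisection on $t$ \citep{Coplan,Plaat} finds a move within $2^{-k}$ of
the best with $k$ tests. Abort it at twice the bound on its expected
cost, and try up to $k$ times. The simple regret is then at most
$2\cdot2^{-k}$. Hence, on exact instances,
\begin{equation}
O\big(\lambda^d\log^2(1/\varepsilon)\big)
\text{ rollouts suffice for simple regret }\varepsilon .
\label{eqn:global}
\end{equation}
This scheme is not local, because every node uses $t$.

\citet{Knuth} analyzed alpha-beta without deep cutoffs, which is one
particular local scheme, on independent random payoffs. They argued
that deep cutoffs have only a second-order effect in that model, and
\citet{Baudet} confirmed that the branching factor has order
$b/\log b$ with or without them. Our lower bound concerns the worst
case and covers all local schemes.

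\subsection{Metareasoning}

In rational metareasoning a computation is valued by its effect on the
decision at the root \citep{Russell}, which depends on the competing
moves. \citet{Hay} give a three-action example in which the known
value of one action changes which of the other two should be examined.
Thus exact Bayesian optimality needs context. Such an example does not
show how the cost of ignoring context grows with the depth of the
tree.

\section{Sampling Based on Digits}

\subsection{Exact leaves}

A node that is not given a threshold can bisect on its own value. If
all nodes use the same dyadic thresholds, every question that a parent
asks is answered by an initial segment of the child's work.

Write values in binary, using the terminating expansion for dyadic
numbers below $1$, and $0.11\ldots$ for $1$. Numerical order then
agrees with the lexicographic order of digit strings.

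\begin{dfn}
In the \textbf{digit scheme}, a leaf announces all its digits after
one rollout. Each internal MAX node runs Algorithm~\ref{alg:digits},
pausing whenever it needs a rollout. MIN nodes do the same with $0$
and $1$ exchanged. When the budget ends, the root selects the child
that passed most recently, or any child if none has passed.
\end{dfn}

\begin{algorithm}[h]
\caption{The digit scheme at a MAX node}
\label{alg:digits}
\begin{algorithmic}[1]
\State put the children in a uniformly random order, once and for all
\State $y\gets$ the empty string
\For{stage $r=1,2,\ldots$}
  \State digit $\gets0$
  \For{each child $u$, in order}
    \State send rollouts to $u$ until its digits begin with $y1$
           (\emph{pass}) or disagree with $y1$ (\emph{fail})
    \State \textbf{if} $u$ passed \textbf{then} digit $\gets1$;
           \textbf{break}
  \EndFor
  \State announce digit and append it to $y$
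\EndFor
\end{algorithmic}
\end{algorithm}

The orders at different nodes are independent. The scheme is local,
has no parameters, and does not use the position of a node or the
budget. By induction each node announces the digits of its value.
After $k$ stages at the root, the selected move is within $2^{-k}$ of
the best.

\begin{thm}
\label{thm:upper}
On every exact instance and for every $k\ge1$, the expected number of
rollouts until the root has announced $k$ digits is at most
\[
2\lambda^d\big(e(1+d/k)\big)^k .
\]
\end{thm}

\begin{proof}
Fix $\gamma\ge1$, and let $\Lambda$ be the positive root of
\[
\Lambda^2=b+\frac{b-1}{2}\Big(1+\frac1\gamma\Big)\Lambda .
\]
Substituting $\lambda$, $b$ and $\lambda(1+1/\gamma)$ into this
equation shows that
$\lambda\le\Lambda\le\min\{b,\lambda(1+1/\gamma)\}$. Call a digit
\emph{favorable} if it is $1$ at a MAX node or $0$ at a MIN node. Let
$T_r(v)$ be the number of rollouts that $v$ needs to announce $r$
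digits. We show by induction on the height $h$ of $v$ that
\begin{equation}
\IE\,T_r(v)\le
\begin{cases}
\gamma^r\Lambda^h&\text{if digit $r$ of $v$ is favorable,}\\
\gamma^r\,b\Lambda^{h-1}&\text{otherwise.}
\end{cases}
\label{eqn:induction}
\end{equation}
This holds at leaves, where $T_r=1$.

Let $v$ be a MAX node; the other case is symmetric. Condition on its
order. The number of digits that $v$ needs from each child during
stages $1,\ldots,r$ is then fixed, and the orders below $v$ remain
independent and uniform. No child has a greater value than $v$. So a
child can fail only by showing $0$ where the test string has $1$, and
this digit is favorable for the child. If a child fails at stage $r$,
no earlier stage needed more of its digits. Its expected cost over all
$r$ stages is therefore at most $\gamma^r\Lambda^{h-1}$.

If digit $r$ of $v$ is $0$, all $b$ children fail at stage $r$, and
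\eqref{eqn:induction} follows.

Otherwise let $u$ be the child that passes, and let $F$ children
precede it. The expected cost of $u$ is at most
$\gamma^rb\Lambda^{h-2}$. Since $u$ shares $r$ digits with $v$, a
child after $u$ was reached only at earlier stages whose digit is $0$,
and it failed at each of them. Its expected cost is at most
$\gamma^{r-1}\Lambda^{h-1}$. As $\IE F\le(b-1)/2$,
\[
\IE\,T_r(v)\le\gamma^r\Big(b\Lambda^{h-2}
+\Lambda^{h-1}\,\IE\Big[F+\frac{b-1-F}{\gamma}\Big]\Big)
\le\gamma^r\Lambda^h .
\]

At the root, \eqref{eqn:induction} gives
$\IE\,T_k\le2\gamma^k\lambda^de^{d/\gamma}$. Take $\gamma=1+d/k$.
\end{proof}

\subsection{Noisy leaves}

For noisy instances, let each leaf announce the digits of the average
of its first $N$ rewards, once it has received $N$ rollouts.

\begin{crl}
\label{crl:regret}
Let $0<\varepsilon<1$ and $k=\lceil\log_2(3/\varepsilon)\rceil$. Put
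$N=1$ for exact instances and
$N=\lceil18\varepsilon^{-2}\ln(2b^d)\rceil$ for noisy ones. The digit
scheme has simple regret at most $\varepsilon$ with any budget
\[
n\ge\frac{6N}{\varepsilon}\,\lambda^d\big(e(1+d/k)\big)^k .
\]
The right-hand side is $\lambda^dd^{O(1)}$ for fixed $\varepsilon$,
and $\lambda^{d+o(d)}$ whenever $\log(1/\varepsilon)=o(d)$.
\end{crl}

\begin{proof}
Draw the $N$ rewards of every leaf in advance. Their averages form an
exact instance, independent of the random orders, in which reading a
leaf costs $N$. By Theorem~\ref{thm:upper} and Markov's inequality,
the root fails to finish $k$ stages with probability at most
$\varepsilon/3$. The simple regret on the averaged instance is thus at
most $2^{-k}+\varepsilon/3\le2\varepsilon/3$.

Returning to the true payoffs adds at most twice the largest error of
an average. This error is zero in the exact case. In the noisy case
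its expectation is at most $\sqrt{\ln(2b^d)/(2N)}\le\varepsilon/6$, by
Hoeffding's lemma and the maximal inequality for sub-Gaussian
variables.
\end{proof}

\section{A Lower Bound for All Local Schemes}

The overhead of the digit scheme grows with the number of digits. We
now show that some exponential growth is unavoidable.

\begin{thm}
\label{thm:lower}
For every $b\ge2$ there is $c>0$ such that the following holds for all
$d,k\ge1$ and $B\ge0$. Suppose that a $B$-local scheme selects an
optimal move with probability at least $2/3$ on every exact instance
whose payoffs are multiples of $2^{-k}$. Then on some such instance
its expected number of rollouts is at least
\[
c\,\lambda^d\,2^{\,c\min\{d,\;k/(B+1)\}} .
\]
The weaker bound $c\lambda^d$ holds without assuming locality.
\end{thm}

The proof exploits the following dilemma. Suppose that a MAX node has
found a child of value $x$. If $x$ is above the threshold that matters
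at the root, the node is settled, and its MIN parent should turn to
another child. If $x$ is below the threshold, the parent should stay.
A local parent has to guess.

We start from the hard distribution of \citet{Saks} and plant rare
payoffs whose side of the threshold is not yet known. Planting at rate
$q$ weakens their bound by a factor $1-q$. However, a subtree of
height $m$ has $b^{m/2}$ places where a planted payoff decides its
value, so the dilemma arises at a rate of order $qb^{m/2}$. For large
$m$ the gain exceeds the loss. We repeat this at many heights, each
time using new digits of the threshold.

\subsection{The hard instances}

Let $Q=b^{(b^8-1)/(b-1)}$, the number of ways to choose one child of
every internal node in a tree of height $8$. Fix an even $m$ with
$b^{m/2}\ge512\,Q\lambda^8$, and put
\[
H=m+8,\qquad q=\frac{b^{-H}}{8},\qquad
J=\min\Big\{\Big\lfloor\frac{d-1}{H}\Big\rfloor,
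            \Big\lfloor\frac{k-1}{M}\Big\rfloor\Big\}.
\]
The integer $M=O_b(B+1)$ is chosen in Lemma~\ref{lmm:luck}. For
$0\le j\le J$, the nodes of height $h_j=d-1-(J-j)H$ are the
\emph{sites of level $j$}. The sites of level $J$ are the children of
the root. The instance is built from three independent ingredients.

\paragraph{Heirs.}
Each internal node independently picks a uniformly random child, its
\emph{heir}. The heirs determine truth values. The root is true, an
heir has the truth value of its parent, and any other child is false
under a MAX parent and true under a MIN parent. We identify true with
$1$ and false with $0$.

A node is \emph{won} if it is a true MAX node or a false MIN node, and
\emph{lost} otherwise. Thus a child that is not an heir is won, and an
heir is won exactly when its parent is lost. Changing the heir of a
lost node changes no truth value.

The \emph{key} of a node is the leaf reached from it by following
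heirs. It is the only leaf under the node whose truth value depends on
that of the node.

\paragraph{Digits.}
Let $\sigma_1,\ldots,\sigma_{MJ}$ be independent fair bits, and let
$I_0=[0,\frac12]$. Let $x_i$ be the midpoint of $I_{i-1}$. Let $I_i$
be the lower half of $I_{i-1}$ if $\sigma_i=1$, and the upper half
otherwise. Let $\theta$ be the midpoint of $I_{MJ}$. Then $x_i$
depends only on $\sigma_1,\ldots,\sigma_{i-1}$, and $x_i>\theta$
exactly when $\sigma_i=1$.

\paragraph{Marks.}
Each site of level $j<J$ is independently \emph{marked} with
probability $q$. A mark carries an index chosen uniformly from
$G_j=\{jM+1,\ldots,(j+1)M\}$.

\medskip
Now let $\ell$ be a leaf with truth value $t$. Consider the marked
sites whose key is $\ell$ and whose index $i$ has $\sigma_i=t$. If
there are any, the highest one gives $\ell$ the payoff $x_i$.
Otherwise $\ell$ has payoff $t/2$.

All payoffs are multiples of $2^{-k}$. By induction on the height, a
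node is true exactly when its value exceeds $\theta$. In particular,
the heir of the root is the only optimal move.

Probabilities below are over the seed and these three ingredients.
When we fix ``everything'', this includes the seed. A leaf is
\emph{read} at the first rollout that reaches it.

\subsection{Counting keys}

Give a node $v$ of height $h$ the weight
\[
\omega(v)=\lambda^h\ \text{ if $v$ is won},\qquad
\omega(v)=b\lambda^{h-1}\ \text{ if $v$ is lost}.
\]
Then $\lambda^h\le\omega(v)\le2\lambda^h$. Let $R(v)$ be $1$ if the
key of $v$ is read, and $0$ otherwise.

A won node has a \emph{fault} if the key of a child other than its
heir is read, and the key of the heir is either read earlier or never
read. These are the \emph{two keys} of the fault.

A site is \emph{clear} if no marked site at its own level or above has
the same key. The \emph{region} of a site of level $j+1$ consists of
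the nodes of its subtree with height greater than $h_j$. Its
\emph{sub-sites} are the sites of level $j$ under it. The region of a
site of level $0$ consists of all internal nodes of its subtree.

The first lemma is the inductive step of \citet{Saks} with the
remainder kept. Charging for the reading of a random pivotal leaf is
in the spirit of \citet{Jayram}.

\begin{lmm}
\label{lmm:gate}
Let $v$ be a node of height $h$ in the region of a clear site.
Conditionally on everything except the heir of $v$,
\[
\IE\sum_{u\text{ child of }v}\omega(u)R(u)\ \ge\
\omega(v)\,\IE R(v)+\tfrac12\lambda^{h-1}\Pr(v\text{ has a fault}).
\]
\end{lmm}

\begin{proof}
The truth value of $v$ is fixed, and so are all payoffs except those
of the keys of its children. Since the site is clear, the payoff of
each of these keys depends only on the truth value of its child.
Consider the reference run in which all these payoffs are those of won
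children. Suppose that it reads the keys of $u_1,\ldots,u_s$, in this
order. The actual run agrees with it until the key of the heir is
read. Hence $\IE R(v)=s/b$.

If $v$ is lost, the two runs are the same, and both sides equal
$s\lambda^{h-1}$.

If $v$ is won, let $A$ be the number of keys of its children that are
read after the key of the heir, with $A=0$ if that key is not read.
Summing over the possible heirs and using \eqref{eqn:lambda}, the
left-hand side equals
\[
\frac1b\Big[\sum_{i=1}^s\big((i-1)\lambda^{h-1}+b\lambda^{h-2}\big)
+(b-s)s\lambda^{h-1}\Big]+\lambda^{h-1}\IE A
=\frac sb\lambda^h+\lambda^{h-1}\Big[\frac{s(b-s)}{2b}+\IE A\Big].
\]
A fault requires either $A\ge1$, or $s\ge1$ and an heir outside
$\{u_1,\ldots,u_s\}$. Its probability is at most $\IE A+s(b-s)/b$.
\end{proof}

\subsection{Guessing the threshold}

Fix a site $z$ of level $j+1$. The \emph{rank} of a node in its
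subtree is its height minus $h_j+m$, so $z$ has rank $8$. Nodes of
rank $0$ are called \emph{blocks}. The heirs chosen by nodes of ranks
$1,\ldots,8$ are the \emph{upper heirs}. Those chosen by the other
nodes of the region are the \emph{lower heirs}.

We turn the behavior of a subtree into guesses of the digits. A
\emph{predictor} of $z$ consists of:
\begin{itemize}
\item a node $v$ of rank $4$ and a $B$-bit message;
\item a choice of heirs for the nodes of the region that lie in the
      subtree of $v$;
\item an ordered pair of blocks under $v$, whose keys for this choice
      are denoted $a$ and $a'$.
\end{itemize}
There are at most $Q'2^B$ predictors, where $Q'$ depends only on $b$.

For $i\in G_j$, the predictor guesses $\sigma_i$ by the following
experiment. Give the key of $v$ the payoff $x_i$. Compute the other
payoffs under $v$ from the chosen heirs, the actual heirs of nodes of
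height at most $h_j$, and the actual marks of levels below $j$,
ignoring all other marks. This does not require the truth value of
$v$. Give $v$ the message and an unlimited supply of rollouts. By
locality, this defines a sequence of reads. If $a$ is read at a time
when $a'$ has not been read, guess the truth value that would make $v$
lost. Otherwise guess the one that would make $v$ won.

Call $z$ \emph{lucky} if one of its predictors guesses more than
$3M/4$ of the digits in $G_j$ correctly. Whether $z$ is lucky does not
depend on the actual upper and lower heirs, or on the marks of levels
$j$ and above.

\begin{lmm}
\label{lmm:luck}
One can choose $M=O_b(B+1)$ so that, with probability at least
$11/12$, every path from the root to a leaf contains at most $J/2$
lucky sites.
\end{lmm}

\begin{proof}
Assume $J\ge1$. Condition on the seed, all heirs, all marks, and
$\sigma_1,\ldots,\sigma_{jM}$. This determines which sites of levels
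$1,\ldots,j$ are lucky. For a predictor of a site of level $j+1$, the
guess of $\sigma_i$ is a function of the preceding digits. So its
number of correct guesses is binomial with parameters $M$ and
$\frac12$. By Hoeffding's inequality, the site is lucky with
conditional probability at most $\eta=Q'2^Be^{-M/8}$.

At most $b^{HJ}$ sequences of sites of levels $1,\ldots,J$ lie on a
path. Each contains more than $J/2$ lucky sites with probability at
most $2^J\eta^{J/2}$. Take the least $M$ for which
$2b^H\sqrt\eta\le1/12$.
\end{proof}

\subsection{A wrong guess causes a fault}

The nodes above a subtree may know the threshold, and may abandon the
subtree when it is about to guess wrongly. The next lemma arranges
that abandoning it is also a fault.

Let $z$ be a clear site of level $j+1$. Fix everything except its
upper heirs and the marks of its sub-sites. The upper heirs affect
only the payoffs of the keys of blocks. Call the lower heirs
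\emph{live} if, when no sub-site is marked, the run reads the key of
some block. This does not depend on the upper heirs.

\begin{lmm}
\label{lmm:force}
Suppose that $z$ is not lucky and that the lower heirs are live. For
at least $M/4$ indices $i\in G_j$ there are a choice of upper heirs
and a block $g$ with the following property. If the only marked
sub-site is the one that contains the key of $g$, and its index is
$i$, then some node of rank $1,\ldots,8$ has a fault whose two keys
lie outside the subtree of $g$.
\end{lmm}

\begin{proof}
Run the scheme with no marked sub-site, and choose the heirs of the
nodes of ranks $1,\ldots,6$ during the run:
\begin{itemize}
\item at ranks $3$ and $4$, the heir is the \emph{first} child whose
      key is read;
\item at ranks $1,2,5$ and $6$, the heir is the \emph{second} child
      whose key is read.
\end{itemize}
In detail, when the scheme reads the key of a block, climb from that
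block for as long as these rules make the current node the heir of its
parent. The leaf becomes the key of every node reached. If the climb
ends at a node of rank at most $5$ that is not an heir, that node is
won. This determines the payoff, which we return. If the climb reaches
rank $6$, \emph{pause} without returning a payoff.

At the pause, or after the last read of a block key if there is no
pause, complete the heirs of ranks $1,\ldots,6$ from the bottom up.
Each node still without an heir picks a child whose key is unread.
Such a child exists because $b\ge2$. All payoffs returned so far agree
with this completion, for every choice of heirs at ranks $7$ and $8$.

\medskip\noindent\emph{The run never pauses.}
Among the nodes of rank at least $0$ whose key was read, take one of
greatest rank. Its rank is at most $5$. Let $y$ be its parent. No key
of a node of the rank of $y$ or higher was read, so we may complete
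the heirs in such a way that $y$ is not an heir. Then $y$ is won. The
key of one of its children is read and the key of its heir is not, so
$y$ has a fault.

Let $g$ be the block that contains the key of a node of rank $6$ whose
subtree does not contain $y$. This key is never read, so marking its
sub-site does not change the run. The claim holds for every $i$.

\medskip\noindent\emph{The run pauses.}
Let $g=v_0,v_1,\ldots,v_6$ be the nodes of the last climb. Each $v_r$
with $r\ge1$ has a child $u_r\ne v_{r-1}$, with key $a_r$, such that
at the pause
\[
a_1,a_2,a_5,a_6\ \text{ have been read},\qquad
a_3,a_4\ \text{ have not}.
\]
None of these six leaves lies under $g$.

Take the predictor formed by $v_4$, the message that $v_4$ has already
received, the present heirs, and $(a,a')=(a_4,a_3)$. Since $z$ is not
lucky, this predictor guesses $\sigma_i$ wrongly for at least $M/4$
indices $i$. Fix one of them.

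Choose the heirs at ranks $7$ and $8$ so that $v_6$ has truth value
$\sigma_i$. Either value can be obtained, whatever the truth value of
$z$. Indeed, $v_6$ is won if it is not an heir, and it is lost if it
is the heir of a node that is not an heir. Mark the sub-site
containing the key of $g$ with index $i$. That key now has payoff
$x_i$. The run is unchanged up to the pause, and the payoffs under
$v_4$ are those of the predictor's experiment. By locality, the reads
under $v_4$ form an initial segment of the reads in that experiment.

Below we change only heirs of lost nodes. Since $z$ is clear, this
changes no payoff and hence does not change the run.

Suppose first that $v_4$ is lost. Then $v_2$ is lost, and $v_3$ and
$v_5$ are won. As the guess was wrong, the run cannot read $a_4$
without reading $a_3$. So at least one of the following applies.
\begin{itemize}
\item The leaf $a_3$ is read. Make $u_2$ the heir of $v_2$. The heir
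of $v_3$ then has key $a_2$, which is read before $a_3$. So $v_3$ has
a fault.
\item The leaf $a_4$ is never read. Make $u_4$ the heir of $v_4$. The
heir of $v_5$ then has key $a_4$, while $a_5$ is read. So $v_5$ has a
fault.
\end{itemize}

Suppose now that $v_4$ is won. Then $v_1$ and $v_3$ are lost, and
$v_6$ is won. As the guess was wrong, the run cannot read $a_3$
without reading $a_4$. So at least one of the following applies.
\begin{itemize}
\item The leaf $a_4$ is read. Make $u_1$ the heir of $v_1$. The heir
of $v_4$ then has key $a_1$, which is read before $a_4$. So $v_4$ has
a fault.
\item The leaf $a_3$ is never read. Make $u_3$ the heir of $v_3$. The
heir of $v_6$ then has key $a_3$, while $a_6$ is read. So $v_6$ has a
fault.
\end{itemize}
In each case the two keys of the fault are among $a_1,\ldots,a_6$.
\end{proof}

Lemma~\ref{lmm:force} uses a mark at one particular sub-site of $g$.
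The payoffs do not reveal which of the pivotal sub-sites of $g$
contains its key, so the fault is in fact $b^{m/2}$ times more likely.
This gives the gain.

\begin{lmm}
\label{lmm:gain}
Let $z$ be a clear site of level $j+1$. Condition on everything except
its upper and lower heirs and the marks of its sub-sites. Put
\[
S=\IE\sum_{u\text{ sub-site of }z}\omega(u)R(u),\qquad
\rho=\IE R(z).
\]
Then $S\ge\omega(z)\rho$. If $z$ is not lucky, then
$S\ge(1+8q)\,\omega(z)\rho$.
\end{lmm}

\begin{proof}
Let $f$ be the probability of a fault at some node of rank
$1,\ldots,8$. Sum Lemma~\ref{lmm:gate} over the region. The sum
telescopes to
\begin{equation}
S\ge\omega(z)\rho+\tfrac12\lambda^{h_j+m}f .
\label{eqn:slack}
\end{equation}
This proves the first claim. For the second we may assume
$S\le2\omega(z)\rho$, since $8q\le1$. Let $\pi$ be the probability
that the lower heirs are live.

\medskip\noindent\emph{A lower bound on $\pi$.}
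The mark of a sub-site affects only the payoff of its key, so it is
independent of whether that key is read. Hence the key of some marked
sub-site is read with probability at most
\[
qS\lambda^{-h_j}\le4q\lambda^H\rho\le\rho/2 .
\]
If no such key is read, the run equals the run with no marked
sub-site. In that case the key of $z$ can be read only if the lower
heirs are live. Therefore $\pi\ge\rho/2$.

\medskip\noindent\emph{A lower bound on $f$.}
For a block $g$, let $K(g)$ be the set of sub-sites that can be
reached from $g$ by moving to the lost child at each won node, and to
any child at each lost node. Won and lost nodes alternate on these
paths, so $|K(g)|=b^{m/2}$. Let $E_g$ be the event that
\begin{itemize}
\item exactly one sub-site of $z$ is marked, and it lies in $K(g)$;
      and
\item some node of rank $1,\ldots,8$ has a fault whose two keys lie
      outside the subtree of $g$.
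\end{itemize}
Let $E'_g\subseteq E_g$ be the event that, in addition, the marked
sub-site contains the key of $g$.

Condition further on all truth values, all marks, and all heirs chosen
outside the subtree of $g$. This determines the payoffs, the run and
the event $E_g$. The heirs of the lost nodes of the region in the
subtree of $g$ are still independent and uniform. So the sub-site
containing the key of $g$ is uniform on $K(g)$, and
$\Pr(E_g)=b^{m/2}\Pr(E'_g)$.

A given choice of upper heirs has probability $1/Q$. A given sub-site
is the only marked one, and has a given index, with probability at
least $(q/M)(1-qb^H)\ge q/(2M)$. Lemma~\ref{lmm:force} therefore gives
\[
\sum_g\Pr(E'_g)\ge\pi\cdot\frac M4\cdot\frac1Q\cdot\frac q{2M}
\ge\frac{q\rho}{16Q}.
\]
The events $E_g$ are disjoint, so $f\ge b^{m/2}q\rho/(16Q)$.

\medskip
Finally, $\omega(z)\le2\lambda^{h_j+m+8}$. By the choice of $m$, the
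last term of \eqref{eqn:slack} is at least
\[
\frac{b^{m/2}}{64\,Q\lambda^8}\;q\,\omega(z)\rho\ \ge\
8q\,\omega(z)\rho .\qedhere
\]
\end{proof}

\subsection{Combining the levels}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $W(z)=1$ for sites of level $0$. For a higher site, let $W(z)$ be
the minimum of $W$ over its sub-sites, multiplied by $1+8q$ if $z$ is
not lucky. Define
\[
\Phi_j=\sum_{z\text{ clear site of level }j}W(z)\,\omega(z)R(z).
\]
A leaf has weight at most $2$. Summing Lemma~\ref{lmm:gate} over the
regions of the clear sites of level $0$ shows that the expected number
of leaves read is at least $\frac12\IE\Phi_0$.

Let $z$ be a clear site of level $j+1$, and condition as in
Lemma~\ref{lmm:gain}. This fixes $W$ at $z$ and at its sub-sites. A
sub-site $u$ is clear exactly when it is unmarked. That event has
probability $1-q$ and is independent of $\omega(u)R(u)$. So the
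expected contribution of the sub-sites of $z$ to $\Phi_j$ is at least
\[
(1-q)\,S\min_uW(u)\ \ge\ (1-q)\,W(z)\,\omega(z)\rho .
\]
Sub-sites of sites that are not clear contribute nonnegative terms.
Hence $\IE\Phi_j\ge(1-q)\,\IE\Phi_{j+1}$.

It remains to bound $\IE\Phi_J$. Fix everything except the heir of the
root. Unless the key of the root is read, the run equals the run in
which the keys of all children of the root have the payoffs of false
leaves. That run does not depend on the heir. So the probability of
selecting the heir without reading its key is at most $1/b\le1/2$.
Removing the conditioning, the key of the root is read with
probability at least $2/3-1/2=1/6$.

All sites of level $J$ are clear. By Lemma~\ref{lmm:luck}, they all
have $W\ge(1+8q)^{J/2}$ except with probability $1/12$. Thus
$\IE\Phi_J\ge\lambda^{d-1}(1+8q)^{J/2}/12$. Since $q\le1/4$, we have
$(1-q)\sqrt{1+8q}\ge1+q$. The expected number of leaves read is
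therefore at least
\[
\frac{\lambda^{d-1}}{24}\,(1+q)^J .
\]
Some instance attains this average. The theorem follows from
$J\ge\min\{d/H,k/M\}-1$, because $q$ and $H$ depend only on $b$, and
$M=O_b(B+1)$. Running the argument with $J=0$ makes no use of
locality, which gives the last statement.
\end{proof}

Let $n_{\rm loc}(d,\varepsilon)$ be the least budget with which some
local scheme has simple regret at most $\varepsilon$ on all exact
instances. Define $n_*(d,\varepsilon)$ in the same way for
unrestricted schemes.

\begin{crl}
Fix $b\ge2$, let $0<\varepsilon=\varepsilon(d)\le1/6$, and let
$d\to\infty$. Then
\[
n_{\rm loc}(d,\varepsilon)=\lambda^{d+o(d)}
\quad\text{if and only if}\quad\log(1/\varepsilon)=o(d).
\]
If $\log(1/\varepsilon)=o(d)$, the least budget for noisy instances is
also $\lambda^{d+o(d)}$, for both local and unrestricted schemes. If
$\log(1/\varepsilon)=\Theta(d)$, then
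$n_{\rm loc}/n_*=2^{\Theta(d)}$.
\end{crl}

\begin{proof}
Put $k=\lfloor\log_2(1/(3\varepsilon))\rfloor\ge1$. When the payoffs
are multiples of $2^{-k}$, a wrong move loses at least $3\varepsilon$.
So a scheme with simple regret at most $\varepsilon$ selects an
optimal move with probability at least $2/3$, and
Theorem~\ref{thm:lower} applies with $B=0$. Its bounds carry over to
noisy instances, which include the exact ones. The upper bounds come
from Corollary~\ref{crl:regret}, from \eqref{eqn:global}, and from the
local scheme that reads all $b^d$ leaves in order.
\end{proof}

\section{Conclusion and Future Work}

We asked whether an MCTS node must be told its role in the decision at
the root. For the exponent of worst-case search in uniform trees with
exact leaves, the answer changes when the number of bits of precision
becomes proportional to the depth. Below that point, a local rule
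attains the optimal branching factor, and it does so with noisy leaves
as well. From that point on, no local rule does. A message of bounded
length given once to each node does not restore the optimal branching
factor. An example is a flag saying whether the node lies under the
move that is best at the time of its first visit.

The constant in the lower bound is very small, and the optimal
branching factor of local search with unlimited precision remains
unknown. For $k\ll d$, the overhead lies between $2^{\Omega(k)}$ and
$(d/k)^{O(k)}$. In particular, we do not know whether it can be made
independent of the depth for fixed $k$.

With noise of constant variance and exponentially small $\varepsilon$,
the sampling cost of order $\varepsilon^{-2}$ exceeds the factor in
Theorem~\ref{thm:lower}. Our results therefore do not separate local
from unrestricted schemes in that regime. Trees with chance nodes and
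the Bayesian version of the question are also not covered. Finally,
the digit scheme has not been tested experimentally, and it would be
useful to learn whether its pruning combines well with the move
ordering used by game-playing programs.

\end{document}
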